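# The Price of Anarchy of Exposure Games: Does Competing for Attention Serve Users?

Claude

*Autonomous unpublished manuscript*

## Abstract

Content creators and model providers are often paid in attention. In the standard model, the *exposure game*, $N$ creators each choose an item, every user is matched to an item by a softmax with inverse temperature $\beta$, and each creator maximizes its share of users. Equilibria of this game were known to be inefficient in examples, but no general guarantee on user welfare was available.

We determine the price of anarchy up to constant factors for all $N$ and $\beta$. With arbitrary action sets, it lies between $\beta/(1-e^{-\beta})$ and $5/4$ times this value, and the lower bound is exact when $N\le\max\{2,\beta\}$. With nonnegative Euclidean embeddings and $\beta\ge1$, it is $\Theta(\beta^{1/3}+\min\{\beta,\log N\})$. With a common convex action set and concave utilities, the exponent is $1/2$. These smaller exponents hold for Nash and correlated equilibria, whereas coarse correlated equilibria can lose a factor $\Omega(\beta)$ even with Euclidean embeddings. We also obtain tight bounds for every choice model with i.i.d. log-concave noise.

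## 1 Introduction

A recommender system influences which content is produced, because creators adapt their work to be shown more often. Providers of machine learning models face a similar incentive when users choose between them. Hron et al. (2023) formalized this competition as the exposure game, in which creators choose embeddings and users are allocated by a softmax. The same payoffs describe model providers who maximize market share under logit choice (Jagadeesan et al., 2023b; Wei et al., 2026).

Exposure is a questionable proxy for welfare. Shares sum to one however good or bad the items are, and a nearly indifferent user counts as much as one who cares greatly. Yao et al. (2023a) proved that the price of anarchy is at most 2 when creators are instead paid for user *engagement*. For exposure, they gave examples in which the ratio exceeds 2 and diverges as the noise in users' choices vanishes. This leaves the basic question open: *how much user welfare does competition for exposure guarantee at a positive temperature?* In particular, does the loss grow with the number of creators, and is it polynomial or exponential in $\beta$?

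To our knowledge, the only applicable upper bound concerns two players. Gölz et al. (2025) showed that an equilibrium strategy of the symmetric two-player Bradley–Terry game obtains a $\frac2\beta\tanh\frac\beta2$ fraction of the average utility of the best single alternative. For two creators with a common action set, this implies a price of anarchy of at most $\beta\coth(\beta/2)$.

**Many creators and structured content.** Two difficulties arise beyond that case. With many creators, a small share grows exponentially in the item's score, so the effect of rivals on a deviation cannot be bounded one creator at a time without losing a factor that grows with $N$. Moreover, creators who choose embeddings can move slightly toward a neglected audience at little cost. This changes the order of the answer, even for two creators.

### 1.1 Our Results

Table 1 summarizes our bounds. Throughout, we write
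$$\Lambda(z)=\frac{z}{1-e^{-z}},\qquad \lambda=\min\{\beta,\log N\}.$$
The function $\Lambda$ is increasing and satisfies $\max\{1,z\}\le\Lambda(z)\le1+z$.

**Table 1.** Price of anarchy for user welfare. Rows 2–4 assume $\beta\ge1$.

| Games | Equilibria | Price of anarchy | Results |
|---|---|---|---|
| Arbitrary action sets | Nash through coarse correlated | in $[\Lambda(\beta),\frac54\Lambda(\beta)]$; exactly $\Lambda(\beta)$ if $N\le\max\{2,\beta\}$ | Thms. 2, 3 |
| Common convex set, concave utilities | Nash, correlated | $\Theta(\sqrt\beta+\lambda\log(e\beta/\lambda))$ | Thms. 4, 5 |
| Nonnegative Euclidean embeddings | Nash, correlated | $\Theta(\beta^{1/3}+\lambda)$ | Thms. 4, 5 |
| The same, $N=4$ | coarse correlated | $\Theta(\beta)$ | Thm. 2, Prop. 6 |
| Arbitrary action sets, log-concave noise with density $f$ and CDF $F$ | Nash through coarse correlated | $\Theta(1+N^2\int f^2F^{N-2})$ | Thm. 7 |

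For arbitrary action sets (Section 3), the loss is linear in $\beta$ and essentially independent of $N$. For embeddings (Section 4), it falls to a cube root, plus a term that is logarithmic in $N$. The lower bounds in the first three rows hold for *every* equilibrium of the constructed game, so these rows also determine the price of stability.

In Section 5, we show that independence of $N$ depends on the tails of the noise. With noise of scale $1/\beta$, the price of anarchy is $\Theta(1+\beta\sqrt{\log N})$ for Gaussian noise and $\Theta(1+\beta N)$ for uniform noise. That section also treats other welfare benchmarks and top-$K$ truncation. Appendix A covers further related work.

## 2 Preliminaries

There are $N\ge2$ creators. Creator $i$ chooses an item $s_i$ from an action set $\mathcal C_i$. A *user* is a function $u$ from items to $[0,1]$, drawn from a population distribution. All maps are assumed measurable.

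Given a profile $s$, a user's *scores* are $x_i=\beta u(s_i)\in[0,\beta]$. For a score vector $x$, define
$$p_i(x)=\frac{e^{x_i}}{\sum_je^{x_j}},\qquad R(x)=\sum_ip_i(x)\,x_i,\qquad S(x)=\log\Big(\frac1N\sum_ie^{x_i}\Big).$$
The difference $R(x)-S(x)=\sum_ip_i\log(Np_i)$ is a KL divergence, so
$$0\le S(x)\le R(x).\tag{1}$$

Creator $i$ maximizes its *exposure* $\pi_i(s)=\mathbb E_u[p_i(x)]$. The *welfare* $W(s)=\mathbb E_u[R(x)]/\beta$ is the expected utility of the item that a user receives, and $\mathrm{OPT}=\sup_sW(s)$. An outside option can be modeled as a creator with a single action.

**Equilibria.** A distribution $\mu$ over profiles is an *$\varepsilon$-correlated equilibrium* ($\varepsilon$-CE) if
$$\mathbb E_{s\sim\mu}\big[\pi_i(\phi(s_i),s_{-i})-\pi_i(s)\big]\le\varepsilon$$
for every $i$ and every map $\phi:\mathcal C_i\to\mathcal C_i$. It is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if this holds for constant maps. We omit $\varepsilon$ when it is zero.

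Every mixed Nash equilibrium is a CE, and every CE is a CCE. If creators learn with average external regret at most $\varepsilon$, their empirical play is an $\varepsilon$-CCE. If their average swap regret is at most $\varepsilon$, it is an $\varepsilon$-CE.

Let $W(\mu)=\mathbb E_{s\sim\mu}W(s)$. The *price of anarchy* of a class of games is the supremum of $\mathrm{OPT}/W(\mu)$ over its games and their equilibria, with $N$ and $\beta$ fixed.

**Embedding games.** For $q\ge1$, an *$\ell_q$ embedding game* has the common action set $\{s\in\mathbb R^d_{\ge0}:\|s\|_q=1\}$, for some $d$. Each user has the form $u(s)=\langle v,s\rangle$, where $v\ge0$ has dual norm at most 1. The case $q=2$ is the model of Hron et al. (2023) with nonnegative embeddings. The case $q=1$ describes creators who mix finitely many base items. Mixed Nash equilibria exist because payoffs are continuous and action sets are compact (Glicksberg, 1952).

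## 3 Arbitrary Action Sets

We use a smoothness argument in the sense of Roughgarden (2015). Fix a benchmark profile $s^\star$ and an $\varepsilon$-CCE $\mu$. Draw a user $u$ and a profile $s\sim\mu$ independently, and set $x_i=\beta u(s_i)$ and $y_i=\beta u(s_i^\star)$. Define
$$G(x,y)=\frac N{N-1}\Big(\sum_ip_i(y_i,x_{-i})-1\Big).$$
Since exposures sum to one, adding the equilibrium conditions for the deviations to $s_1^\star,\dots,s_N^\star$ gives
$$\mathbb E\,G(x,y)\le2N\varepsilon.\tag{2}$$

The next lemma bounds $G$ by a term in $y$ minus a term in $x$. Its constants do not deteriorate as $N$ grows. We write
$$\tau=\frac{e^\beta-1}N,\qquad L=\log(1+\tau),\qquad H(z)=\frac{N(e^z-1)}{e^z+N-1}.$$

**Lemma 1 (Deviation Bounds).** *For all $x,y\in[0,\beta]^N$:*

- *(a)* $G(x,y)\ge1-e^{-S(y)}-\frac54S(x)$;
- *(b)* $G(x,y)\ge\min\{1,H(\beta)/\beta\}\cdot\frac1N\sum_iy_i-S(x)$;
- *(c)* $G(x,y)\ge(1-\tau)S(y)-(1+\tau)S(x)$, *if* $\tau<1$;
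- *(d)* $G(x,y)\ge\big(S(y)-S(x)\big)/\Lambda(L)-S(x)$.

The proof is in Appendix B. Part (b) extends the linearization lemma of Gölz et al. (2025) from two players to $N$, but it becomes weak once $N$ is much larger than $\beta$. Part (a) avoids this loss by pooling the gains of all deviating creators before accounting for their rivals.

### 3.1 Upper Bound

**Theorem 2 (Upper Bound for Arbitrary Action Sets).** *Every $\varepsilon$-CCE $\mu$ of an exposure game satisfies*
$$\mathrm{OPT}\le C\,\Lambda(\beta)\,\Big(W(\mu)+\frac{2N\varepsilon}\beta\Big)$$
*with $C=5/4$. One may take $C=1$ if $N\le\max\{2,\beta\}$, and $C=\frac{1+\tau}{1-\tau}$ if $\tau<1$.*

*Proof.* Since $ze^z=\Lambda(z)(e^z-1)$ and $\Lambda$ is increasing, every $y\in[0,h]^N$ satisfies
$$R(y)\le\Lambda(h)\,\frac{\sum_i(e^{y_i}-1)}{\sum_ie^{y_i}}=\Lambda(h)\big(1-e^{-S(y)}\big).\tag{3}$$
Together with (1), Lemma 1(a) gives $G\ge R(y)/\Lambda(\beta)-\frac54R(x)$. Since $S(y)\ge1-e^{-S(y)}$, Lemma 1(c) gives $G\ge(1-\tau)R(y)/\Lambda(\beta)-(1+\tau)R(x)$.

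Now let $N\le\max\{2,\beta\}$. Then $H(\beta)\le\beta$, because $H<N$ in general and $H(\beta)=2\tanh(\beta/2)$ for $N=2$. Every share is at most
$$\frac{e^\beta}{e^\beta+N-1}=\Lambda(\beta)\,\frac{H(\beta)}{N\beta}.$$
Hence Lemma 1(b) gives $G\ge R(y)/\Lambda(\beta)-R(x)$.

In each case, take expectations, apply (2), and take the supremum over $s^\star$. ∎

### 3.2 Lower Bound

**Theorem 3 (Lower Bound for Arbitrary Action Sets).** *For all $N\ge2$, $\beta>0$ and $\theta\in(0,1)$, there is an exposure game with a common finite action set whose unique CCE is a pure profile $s$ with $\mathrm{OPT}\ge\theta\Lambda(\beta)W(s)>0$.*

*Proof sketch (full proof in Appendix C).* We adapt a population used by Gölz et al. (2025), in which a large group with weak preferences offsets a small group with strong ones. We split the small group into $N$ niches, each of which values one item. Serving the large group is then strictly dominant, whereas a planner would assign one creator to each niche. ∎

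Thus $\Lambda(\beta)$ is the exact price of anarchy for $N\le\max\{2,\beta\}$, and it is the limit as $N\to\infty$. It is not exact for all intermediate $N$: Appendix C also shows that $5/4$ cannot be replaced by $1.06$.

### 3.3 Discussion

**Implications for choosing the temperature.** A small $\beta$ makes equilibria nearly optimal, but it also matches users poorly. Lemma 1 lets us balance the two effects. Let
$$V=\sup_s\mathbb E_u\max_iu(s_i)$$
be the *first-best* welfare, which assumes perfect matching. If $\max_iy_i\ge\log(2N)$, then $1-e^{-S(y)}\ge\frac12$. As $s^\star$ approaches the supremum defining $V$, this event has probability at least $V-\log(2N)/\beta$ in the limit. By Lemma 1(a), every CCE satisfies
$$W(\mu)\ge\frac2{5\beta}\Big(V-\frac{\log(2N)}\beta\Big).$$
Choosing $\beta=2\log(2N)/V$ therefore guarantees welfare $V^2/(10\log(2N))$. Always showing the top item guarantees no positive welfare, even when $V=1$ (Section 5).

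## 4 Embeddings and Convex Action Sets

In Theorem 3, a creator must abandon its audience to reach a niche. An embedding allows it to serve both in part. We call a common action set $\mathcal C$ *$q$-blendable* if, for every $s^\star\in\mathcal C$ and $\delta\in(0,1]$, some map $\phi:\mathcal C\to\mathcal C$ satisfies
$$u(\phi(s))\ge\frac{\max\{u(s),\,\delta u(s^\star)\}}{1+\delta^q}\qquad\text{for all items }s\text{ and users }u.\tag{4}$$

There are two main examples.

- Every $\ell_q$ embedding game is $q$-blendable. The coordinatewise maximum of $s$ and $\delta s^\star$ has norm at most $(1+\delta^q)^{1/q}\le1+\delta^q$, and we let $\phi(s)$ be its normalization.
- A convex action set with concave utilities is 1-blendable, with $\phi(s)=(s+\delta s^\star)/(1+\delta)$.

We show that, for $\beta\ge1$ and fixed $q\ge1$, the price of anarchy of these games has order
$$\beta^{1/(q+1)}+I_q,\qquad\text{where}\quad I_q=\int_0^\beta\min\Big\{1,\Big(\frac{\log N}z\Big)^q\Big\}\,dz.$$
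Rows 2 and 3 of Table 1 follow, since $I_1=\lambda\log(e\beta/\lambda)$ and $\lambda\le I_2\le2\lambda$. For $\beta\le1$, Theorem 2 already gives a constant.

### 4.1 Lower Bound for Embedding Games

**Theorem 4 (Lower Bound for Embeddings).** *For every $q\ge1$, there is $c_q>0$ with the following property. For all $N\ge2$ and $\beta\ge1$, some $\ell_q$ embedding game of dimension at most $N+1$ has $\mathrm{OPT}>0$ and*
$$\mathrm{OPT}\ge c_q\big(\beta^{1/(q+1)}+I_q\big)\,W(\mu)\qquad\text{for every CE }\mu.$$

*Proof sketch (full proof in Appendix D).* One coordinate serves a large group with scores at most 1, and the other coordinates serve niches. Placing weight $a$ on a niche costs a creator exposure of order $a^q/N$ in the large group. If the niches have total mass of order $a_0^q$, weights above $a_0$ are strictly dominated. Equilibrium welfare is then $O(1/\beta+a_0^{q+1})$, while the optimum is $\Omega(a_0^q)$. Taking $a_0=\beta^{-1/(q+1)}$ gives the first term. Spreading the strength of niche preferences over many scales gives $I_q$. ∎

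### 4.2 Upper Bound for Correlated Equilibria

**Theorem 5 (Upper Bound for Blendable Action Sets).** *Let $\beta\ge1$ and $q\ge1$. In a game with a common $q$-blendable action set, every $\varepsilon$-CE $\mu$ satisfies*
$$\mathrm{OPT}\le\big(8(q+1)\,\beta^{1/(q+1)}+44\,I_q\big)\,W(\mu)+8N\varepsilon.$$

*Proof.* Fix $s^\star$ and define $x,y$ as in Section 3. Let $M=\max_jy_j$ and $r=\mathbb E R(x)=\beta W(\mu)$. We bound the tail of $M$, using a different deviation at each level.

*Step 1: Blending.* Fix $\delta\in(0,1]$. Suppose that creator $i$ applies the map in (4) with target $s_j^\star$, and let $\Delta_{ij}$ be the change in its share of the user. Its score drops by at most $\delta^qx_i$. The derivative of $\log p_i$ in $x_i$ lies in $[0,1]$, so
$$\Delta_{ij}\ge p_i(x)\big(e^{-\delta^qx_i}-1\big)\ge-\delta^qp_i(x)\,x_i.$$

Let $E_\delta$ be the event that $\delta M\ge2\log(3N)+2S(x)$. On this event, take $j$ with $y_j=M$. The new score is at least $\delta M/2\ge\log(3\sum_ke^{x_k})$, so the new share is at least $3/4$, whichever creator deviates. For this $j$, we obtain $\sum_i\Delta_{ij}\ge\frac{3N}4-1\ge\frac N4$. Therefore
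$$\frac1N\sum_{i,j}\Delta_{ij}\ge\frac14\mathbf 1_{E_\delta}-\delta^qR(x).$$
Each $\Delta_{ij}$ has expectation at most $\varepsilon$, which gives
$$\Pr(E_\delta)\le4\delta^qr+4N\varepsilon.\tag{5}$$

*Step 2: A tail bound.* Let $z_0=4\log(3N)$. For $z\ge z_0$, choose $\delta=\max\{z_0/z,\;z^{-1/(q+1)}\}\le1$. If $M>z$ and $S(x)\le\delta z/4$, then
$$\delta M\ge\frac{z_0}2+\frac{\delta z}2\ge2\log(3N)+2S(x),$$
so $E_\delta$ holds. By (1) and Markov's inequality, $\Pr(S(x)>\delta z/4)\le4r/(\delta z)$. Combining this with (5) yields
$$\Pr(M>z)\le r\Big(4\Big(\frac{z_0}z\Big)^q+8z^{-q/(q+1)}\Big)+4N\varepsilon.\tag{6}$$

*Step 3: Integrating.* Let $z_1=\min\{z_0,\beta\}\ge1$. We claim that
$$R(y)\le2z_1\big(1-e^{-S(y)}\big)+(M-z_0)_+.$$
If $M\le z_0$, this follows from (3) and $\Lambda(z_1)\le2z_1$. If $M>z_0$, then $z_1=z_0$ and $S(y)\ge M-\log N\ge\log2$, so the right side is at least $M\ge R(y)$.

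Lemma 1(a) and (2) give $\mathbb E[1-e^{-S(y)}]\le\frac54r+2N\varepsilon$. Integrating (6) over $z_0\le z\le\beta$ bounds $\mathbb E(M-z_0)_+$. Altogether,
$$\beta W(s^\star)\le r\Big(4\int_0^\beta\min\Big\{1,\Big(\frac{z_0}z\Big)^q\Big\}dz+8(q+1)\beta^{1/(q+1)}\Big)+8N\varepsilon\beta.$$
Since $z_0\le11\log N$, the substitution $z=11z'$ shows that the integral is at most $11I_q$. Dividing by $\beta$ completes the proof. ∎

The deviations in this proof depend on the creator's own action. Some such dependence is necessary: low external regret alone does not imply the cube-root guarantee.

**Proposition 6 (Coarse Correlated Equilibria).** *For $N=4$ and $\beta\ge11$, some $\ell_2$ embedding game in dimension 3 has a CCE $\mu$ with $\mathrm{OPT}\ge\frac\beta{528}W(\mu)>0$.*

The proof is in Appendix D.

## 5 Extensions of the Model

**Other noise distributions.** Suppose that a user chooses the item maximizing $u(s_i)+\xi_i$, where the $\xi_i$ are i.i.d. with density $f$ and distribution function $F$. Exposure is still the probability of being chosen, and welfare is the expected value of $u$ at the chosen item. The softmax corresponds to Gumbel noise of scale $1/\beta$. Define
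$$\rho=N^2\int f(v)^2F(v)^{N-2}\,dv.$$

**Theorem 7 (Log-Concave Noise).** *If $f$ is log-concave, the price of anarchy for arbitrary action sets lies between $\max\{1,\rho\}$ and $\big(2+\frac1{N-1}\big)(1+\rho)$. The lower bound holds for pure Nash equilibria, and the upper bound holds for CCE.*

The proof is in Appendix E. Three examples show how $\rho$ depends on the tails.

- Gumbel noise of scale $1/\beta$ has $\rho=\beta$.
- Gaussian noise $\mathcal N(0,\beta^{-2})$ has $\rho=\frac N{N-1}\beta^2\,\mathbb E\max_i\xi_i=\Theta(\beta\sqrt{\log N})$, by integration by parts.
- Uniform noise on an interval of length $1/\beta$ has $\rho=\beta N^2/(N-1)$.

Up to the factor $N/(N-1)$, the quantity $\rho$ is the reciprocal of the equilibrium markup in the price competition model of Perloff and Salop (1985). The noise distributions that make price competition most intense thus give the weakest guarantees under competition for exposure.

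**Other benchmarks.** We return to the softmax. One may compare equilibrium welfare with the first-best value $V$ of Section 3.3. One may also count the Gumbel noise as real utility. This leads to the *consumer surplus* $\mathbb E_u[S(x)]/\beta$, normalized to vanish when all utilities are zero.

**Proposition 8 (First-Best Welfare and Consumer Surplus).** *For arbitrary action sets, the following hold both for pure Nash equilibria and for CCE.*

1. *The supremum of $V/W(\mu)$ is exactly $\max\big\{N,\ \beta+\frac{N\beta}{e^\beta-1}\big\}$.*
2. *The price of anarchy for consumer surplus lies in $[\Lambda(L),\,1+\Lambda(L)]$. If $\tau<1$, it is also at most $\frac{1+\tau}{1-\tau}$.*

The proof is in Appendix C. The second ratio is $\Theta(1+(\beta-\log N)_+)$, and it tends to 1 when $N/e^\beta\to\infty$. The welfare of Yao et al. (2023a) without truncation is consumer surplus plus the constant $(\log N)/\beta$, so the upper bounds apply to it as well.

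**Top-$K$ truncation.** Suppose that the softmax is applied only to the $K<N$ highest-scoring items, with ties broken uniformly. The price of anarchy for $W$ is then infinite at every temperature.

To see this, take items $0,\dots,N$ and $N$ equally likely user types. Type $j$ has utility 1 for item $j$, a small utility $\eta>0$ for item 0, and utility 0 for all other items. If all creators choose item 0, each has exposure $1/N$. A creator who switches to item $j$ is shown only to type $j$, so it cannot gain. This equilibrium has welfare $\eta$, while $\mathrm{OPT}\ge1/K$ and $V=1$.

## 6 Discussion

Under a softmax, competition for exposure guarantees a fraction of the optimal welfare that does not vanish with the number of creators. For fixed $N$, the loss grows as $\beta$, $\sqrt\beta$ or $\beta^{1/3}$, depending on how cheaply a creator can reach a new audience while keeping its current one.

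Several questions remain. We have not determined the exact constant in Theorem 2 for intermediate $N$; its worst value lies between $1.06$ and $1.25$. Theorem 4 uses dimension up to $N+1$, so a fixed dimension may permit better guarantees when there are many creators. Finally, our creators have no production costs, and it would be useful to know which cost structures preserve these bounds.

## A Additional Related Work

**Creator incentives.** Hron et al. (2023) study the existence and structure of equilibria in exposure games. Jagadeesan et al. (2023a) study specialization when production is costly and the top item is always shown. Dekel et al. (2026) examine the learning dynamics of competing publishers. Ben-Porat and Tennenholtz (2018) and Yao et al. (2023b) obtain guarantees by redesigning the recommendation rule or the payments. We keep both fixed.

**Competing models.** Jagadeesan et al. (2023b) show that better representations can reduce equilibrium welfare. Wei et al. (2026) study welfare and entry, mainly under deterministic choice, and show that pure equilibria can also fail to exist under a softmax. Artola Velasco et al. (2026) give a lower bound on the price of anarchy in a market with prices and compute costs.

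**Two-player competition.** Immorlica et al. (2011) introduced duels between algorithms, and Dehghani et al. (2016) studied their welfare under deterministic choice. In probabilistic voting, pure equilibria maximize a weighted sum of utilities under suitable concavity assumptions (Lindbeck and Weibull, 1987). Our bounds do not require pure equilibria to exist.

**Smoothness.** Deviations that depend on a player's own action are a known way to bound the welfare of correlated equilibria (Syrgkanis and Tardos, 2013). Theorem 5 uses a family of such deviations to bound the whole tail of the benchmark's scores.

## B Proof of the Deviation Bounds

*Proof of Lemma 1.* Put $w=1/N$, $a_i=e^{x_i}$ and $b_i=e^{y_i}$. Their averages are $A=e^{S(x)}$ and $B=e^{S(y)}$. Define
$$c_i=\frac1{N-1}\sum_{j\ne i}a_j\ge1,\qquad d_i=wb_i+(1-w)c_i=A+w(b_i-a_i)\ge1.$$
The $c_i$ have average $A$, so Jensen's inequality gives
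$$\sum_iw\log c_i\le S(x).\tag{7}$$
Since $p_i(y_i,x_{-i})-w=wb_i/d_i-w=w(1-w)(b_i-c_i)/d_i$, we have
$$G=\sum_i\frac{w(b_i-c_i)}{d_i}=\sum_iw\,H(y_i-\log c_i).\tag{8}$$

*Part (a).* Let $t_i=w(b_i-1)\in[0,\tau]$ and $T=\sum_it_i=B-1$. In (8), write $b_i-c_i=(b_i-1)-(c_i-1)$. For the first term, use $d_i\le A+t_i$. For the second, use $d_i\ge w+(1-w)c_i\ge(1+c_i)/2$, together with $2(c-1)/(c+1)\le\log c$ for $c\ge1$. By (7),
$$G\ge\sum_i\frac{t_i}{A+t_i}-S(x).\tag{9}$$
The sum is at least $T/(A+T)$. As a function of $\log A$, this fraction has derivative at least $-1/4$. It is therefore at least $T/(1+T)-S(x)/4$. Finally, $T/(1+T)=1-e^{-S(y)}$.

*Part (b).* Let $\kappa=\min\{1,H(\beta)/\beta\}$. We have $H(0)=0$ and $H'(0)=1$. Moreover, $H$ is convex to the left of $\log(N-1)\ge0$ and concave to its right.

Convexity gives $H(z)\ge z$ for $z\le\log(N-1)$. If $\beta>\log(N-1)$, the inequality $H(z)\ge\kappa z$ holds at both ends of $[\log(N-1),\beta]$, and hence on the whole interval by concavity. Thus $H(z)\ge z$ for $z\le0$, and $H(z)\ge\kappa z$ on $[0,\beta]$. In either case,
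$$H(y_i-\log c_i)\ge\kappa y_i-\log c_i.$$
Substitute this in (8) and apply (7).

*Part (c).* We have $|1/d_i-1/A|=w|b_i-a_i|/(Ad_i)\le\tau/A$ and $|b_i-c_i|\le(b_i-1)+(c_i-1)$. With $B'=\tau+(1-\tau)B$, identity (8) yields
$$G\ge\frac{(1-\tau)(B-1)-(1+\tau)(A-1)}A=\frac{B'}A-1-\tau\Big(1-\frac1A\Big)\ge\log B'-(1+\tau)\log A.$$
Concavity of the logarithm gives $\log B'\ge(1-\tau)\log B$.

*Part (d).* Let $l_i=\log(1+t_i/A)\le L$. Then $t_i/(A+t_i)=1-e^{-l_i}\ge l_i/\Lambda(L)$. Also $\sum_il_i\ge\log(1+T/A)\ge\log(B/A)$. The claim follows from (9). ∎

## C Supplemental Materials for Section 3

*Proof of Theorem 3.* Again let $w=1/N$. Suppose that a creator raises its score from 0 to $z$ while its rivals' exponentiated scores sum to $Z\ge N-1$. Its share increases by
$$g(z,Z)=\frac{e^z}{e^z+Z}-\frac1{1+Z}=\frac{e^z-1}{1+e^z+Z+e^z/Z}.\tag{10}$$
In particular, $g(z,N-1)=w(1-w)H(z)$.

Fix $h\in(0,\beta]$ and a small $\eta>0$, and set $m=\theta\eta/(wH(h))$. The items are $0,1,\dots,N$. A mainstream group of mass $1-m$ has score $\eta$ for item 0. For each $j\ge1$, a niche of mass $wm$ has score $h$ for item $j$. All other scores are zero.

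Consider a creator who switches from item $j\ge1$ to item 0. For mainstream users, $Z\in[N-1,(N-1)e^\eta]$. By (10), the creator gains exposure $(1+o(1))\,w(1-w)\eta$ from them as $\eta\to0$, uniformly in its rivals' actions.

For niche $j$, either $Z=N-1$ or $Z\ge\max\{N-1,e^h\}$. In both cases,
$$Z+\frac{e^h}Z-\Big(N-1+\frac{e^h}{N-1}\Big)=(Z-N+1)\Big(1-\frac{e^h}{Z(N-1)}\Big)\ge0.$$
Hence the creator loses at most $wm\,g(h,N-1)=\theta w(1-w)\eta$ there. Other users are unaffected.

For small $\eta$, item 0 is therefore strictly dominant. The profile $s=(0,\dots,0)$ is the unique CCE, and it has $0<\mathbb E R(x)=\mathbb E S(x)\le\eta$. In the profile $(1,\dots,N)$, every niche user has one score $h$ and $N-1$ zero scores. Taking $h=\beta$ gives
$$\frac{\mathrm{OPT}}{W(s)}\ge\frac m\eta\cdot\frac{\beta e^\beta}{e^\beta+N-1}=\theta\Lambda(\beta).\qquad∎$$

*Proof of Proposition 8.* By Lemma 1(b), (1) and (2), every CCE satisfies $V/W(\mu)\le N\max\{1,\beta/H(\beta)\}$, which is the claimed value. In the game above, $V/W(s)\ge mh/\eta=\theta Nh/H(h)$. Taking $h\to0$ or $h=\beta$, and then $\theta\to1$, proves part 1.

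The upper bounds in part 2 follow from Lemma 1(c), Lemma 1(d) and (2). For the lower bound, take $h=\beta$. Niche users then have $S(y)=L$, and $wH(\beta)=1-e^{-L}$. The ratio of surpluses is at least $mL/\eta=\theta\Lambda(L)$. ∎

**An intermediate case.** Fix $t\in(0,4/9)$, set $\beta=\log(tN)$, and let $N\to\infty$. Take $N$ equally likely types. Type $j$ has score $\beta$ for item $j$, score $\log(4/3)$ for item 0, and score 0 otherwise.

If all creators choose item 0, then $N$ times the exposure of a deviator tends to $\frac t{t+4/3}+\frac34<1$. This profile is thus an equilibrium for large $N$, and its welfare is $\log(4/3)/\beta$. The welfare of $(1,\dots,N)$ tends to $t/(1+t)$. As $t\to4/9$, the ratio of the two welfares, divided by $\Lambda(\beta)$, approaches $4/(13\log(4/3))>1.06$.

## D Supplemental Materials for Section 4

*Proof of Theorem 4.* Let $J=\lfloor e^\lambda\rfloor$, so that $e^\lambda/2\le J\le N$. An item $s$ has coordinates $s(0),\dots,s(J)$. Half of the users have score $s(0)$. Each remaining user has score $Ys(j)$, where $j$ is uniform on $\{1,\dots,J\}$ and $Y\in\{0\}\cup[\lambda,\beta]$ is independent of $j$. We choose the law of $Y$ below. Since $\beta\ge1$, all user vectors have norm at most 1.

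*The optimum.* Assign the creators as evenly as possible to the basis vectors $e_1,\dots,e_J$. Each niche receives at least $N/(2J)$ creators. For a user with $Y\ge\lambda$, their exponentiated scores sum to at least $N/2$, so one of them is chosen with probability at least $1/3$. Hence
$$\beta\,\mathrm{OPT}\ge\mathbb EY/6.\tag{11}$$

*Dominated actions.* Suppose that $s(j)=a>0$ for some $j\ge1$. Set this coordinate to zero, and replace $s(0)$ by $(s(0)^q+a^q)^{1/q}$. This preserves the norm. It raises $s(0)$ by at least $a^q/q$, because $t\mapsto t^{1/q}$ has derivative at least $1/q$ on $(0,1]$.

For the first half of the users, all scores lie in $[0,1]$. The derivative of a creator's share $p$ in its own score is therefore
$$p(1-p)\ge\frac1{eN}\cdot\frac1{1+e}\ge\frac1{11N}.$$
The change gains exposure at least $a^q/(22qN)$ from these users.

A user in niche $j$ with $Y=0$ is unaffected. If $Y>0$, then by (10) the creator's share falls by at most $\min\{1,e^{aY}/N\}$. This equals $e^{\min\{aY,\lambda\}}/N$, since $aY\le\beta$. The niche has mass $1/(2J)\le e^{-\lambda}$, so the lost exposure is at most $\Psi(a)/N$, where
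$$\Psi(a)=\mathbb E\big[e^{\min\{aY-\lambda,\,0\}}\mathbf 1_{Y>0}\big].$$

Suppose that
$$\Psi(a)<\frac{a^q}{22q}\qquad\text{for all }a\in(a_0,1].\tag{12}$$
Then making this change at the first niche coordinate above $a_0$ is strictly profitable, whatever the rivals do. In a CE, all niche coordinates are consequently at most $a_0$ almost surely, and $\beta W(\mu)\le(1+a_0\mathbb EY)/2$. Together with (11), this gives
$$\mathrm{OPT}\ge\tfrac16\min\{\mathbb EY,\,1/a_0\}\,W(\mu).\tag{13}$$

*First population.* Let $a_0=\beta^{-1/(q+1)}$. Set $Y=\beta$ with probability $a_0^q/(22q)$, and $Y=0$ otherwise. Condition (12) holds because $\Psi(a)\le\Pr(Y>0)$. The factor in (13) is $\beta^{1/(q+1)}/(132q)$.

*Second population.* Let $m=1/(22q(2^q+1))$ and $a_0=e^{-\lambda/(2q)}$. Choose $Y\le\beta$ with
$$\Pr(Y>z)=m\min\{1,(\lambda/z)^q\}\qquad(0<z<\beta).$$
Then $Y\in\{0\}\cup[\lambda,\beta]$ and $\mathbb EY=mI_q$. For $a>a_0$,
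$$\Psi(a)\le\Pr(aY>\lambda/2)+me^{-\lambda/2}\le m(2a)^q+ma_0^q<\frac{a^q}{22q}.$$
The factor in (13) is $\frac16\min\{mI_q,\,e^{\lambda/(2q)}\}$.

*Combining the bounds.* Since $\lambda\ge\log2>1/2$, there is a constant $C_q\ge1$ such that
$$I_q\le I_1\le\lambda+\lambda\log(2\beta)\le\lambda+\lambda^2+\log^2(2\beta)\le C_q\big(e^{\lambda/(2q)}+\beta^{1/(q+1)}\big).$$
It follows that $\min\{I_q,e^{\lambda/(2q)}\}+\beta^{1/(q+1)}\ge I_q/C_q$. The population with the larger factor therefore proves the theorem. ∎

*Proof of Proposition 6.* The user vectors are $\frac{11}\beta e_1$ and $\frac{11}\beta e_2$, each with mass $47/96$, and $e_3$, with mass $1/48$. Under $\mu$, a uniformly random pair of creators plays $e_1$, and the other pair plays $e_2$. By symmetry, each creator has expected exposure $1/4$.

Consider a fixed deviation $s$. One of $s(1),s(2)$ is at most $1/\sqrt2$; by symmetry, assume it is $s(2)$. At least one rival plays $e_2$, so the deviator's share of the second group is at most $e^{-11(1-1/\sqrt2)}<1/24$.

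The number of rivals at $e_1$ is 1 or 2 with equal probability. The deviator's expected share of the first group is thus at most $\frac12(\frac12+\frac13)=\frac5{12}$. Its total exposure is at most
$$\frac12\Big(\frac5{12}+\frac1{24}\Big)+\frac1{48}=\frac14.$$
Hence $\mu$ is a CCE. It has $0<W(\mu)\le11/\beta$, whereas placing all creators at $e_3$ gives welfare $1/48$. ∎

## E Other Noise Distributions

We use the following standard facts.

- Convolutions of log-concave densities are log-concave. A log-concave density has a log-concave distribution function and a log-concave survival function (Prékopa, 1973; Bagnoli and Bergstrom, 2005).
- If two densities satisfy $k_1(v')k_0(v)\ge k_1(v)k_0(v')$ for all $v<v'$, then $k_1$ stochastically dominates $k_0$ (Shaked and Shanthikumar, 2007).
- Bounded, nonnegative, nondecreasing functions $h_j$ of one real random variable satisfy $\mathbb E\prod_jh_j\ge\prod_j\mathbb Eh_j$ (Chebyshev's association inequality).

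*Proof of Theorem 7.* In this proof, $x_i=u(s_i)$ and $y_i=u(s_i^\star)$ lie in $[0,1]$. The shares and the user's welfare are
$$p_i(x)=\int f(v-x_i)\prod_{j\ne i}F(v-x_j)\,dv,\qquad R(x)=\sum_ip_i(x)\,x_i.$$
Let $w=1/N$, and define
$$P(z)=p_1(z,0,\dots,0),\qquad\gamma(z)=\frac{P(z)-w}{1-w},\qquad\kappa=\frac{P(1)}{\gamma(1)}.$$
For $z\ge0$, we have $0\le\gamma(z)\le P(z)\le1$. In particular, $\kappa\ge1$.

*Step 1: One creator with positive utility.* The function $P$ is the distribution function of $\max_{j\ge2}\xi_j-\xi_1$. The maximum has the log-concave density $(N-1)fF^{N-2}$, so the difference has a continuous log-concave density. Thus $P$ and $1-\gamma=(1-P)/(1-w)$ are log-concave.

Also $P(0)=w$ and $P'(0)=w(1-w)\rho>0$. Since $P'/P$ is nonincreasing,
$$\gamma'(z)\le\rho P(z)\qquad(z\ge0).\tag{14}$$
The function $\gamma/P=(1-w/P)/(1-w)$ is concave and vanishes at zero, so
$$zP(z)\le\kappa\,\gamma(z)\qquad(0\le z\le1).\tag{15}$$
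Log-concavity of $1-\gamma$ gives $\gamma(1)\ge1-e^{-w\rho}\ge w\rho/(1+w\rho)$. Consequently,
$$\rho\kappa=(1-w)\rho+\frac{w\rho}{\gamma(1)}\le1+\rho.\tag{16}$$

*Step 2: The effect of rivals.* We claim that, for $z\ge0$,
$$p_i(z,x_{-i})\ge P(z)\prod_{j\ne i}\big(1-\gamma(x_j)\big).\tag{17}$$
Let $U_z$ have density $f(v-z)F(v)^{N-1}/P(z)$. On $\{F>0\}$, define $h_j(v)=F(v-x_j)/F(v)$. These functions are nondecreasing because $F$ is log-concave, and
$$p_i(z,x_{-i})=P(z)\,\mathbb E\prod_{j\ne i}h_j(U_z).$$
Log-concavity of $f$ gives $f(v'-z)f(v)\ge f(v-z)f(v')$ for $v<v'$. Hence $U_z$ stochastically dominates $U_0$, and
$$\mathbb E\prod_{j\ne i}h_j(U_z)\ge\mathbb E\prod_{j\ne i}h_j(U_0)\ge\prod_{j\ne i}\mathbb Eh_j(U_0).$$
Here $w\,\mathbb Eh_j(U_0)$ is creator $i$'s share when creator $j$ has utility $x_j$ and all others have utility zero. That share is $(1-P(x_j))/(N-1)$. Thus $\mathbb Eh_j(U_0)=1-\gamma(x_j)$, which proves (17).

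*Step 3: Charging this effect to welfare.* Let $\Pi(x)=1-\prod_j(1-\gamma(x_j))$. By (14) and (17), $\partial_i\Pi(x)\le\rho\,p_i(x)$. Therefore
$$\Pi(x)\le\rho\int_0^1\sum_ix_i\,p_i(tx)\,dt\le\rho R(x).\tag{18}$$
For the last inequality, fix the noise. The value of $x_i$ at the index maximizing $tx_i+\xi_i$ is nondecreasing in $t$, and the integrand is its expectation.

*Step 4: Upper bound.* Let $\Gamma=\min\{1,\sum_i\gamma(y_i)\}$. Since $p_i(y)\le P(y_i)$ and $R(y)\le1\le\kappa$, inequality (15) gives $R(y)\le\kappa\Gamma$. By (17),
$$\sum_ip_i(y_i,x_{-i})-1\ge\big(1-\Pi(x)\big)\big(1+(1-w)\Gamma\big)-1\ge(1-w)\Gamma-(2-w)\Pi(x).$$
In a CCE, the left side has nonpositive expectation. Using (18) and then (16), we obtain
$$W(s^\star)\le\frac{2-w}{1-w}\,\rho\kappa\,W(\mu)\le\Big(2+\frac1{N-1}\Big)(1+\rho)\,W(\mu).$$

*Step 5: Lower bound.* Use the population of Appendix C, with mainstream utility $\eta$, niche utility 1, and total niche mass $m=\theta\rho\eta/\gamma(1)$, where $\theta\in(0,1)$. Suppose that all creators choose item 0.

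A deviator gains $wm(P(1)-w)=\theta w(1-w)\rho\eta$ in its niche. In the mainstream, it loses
$$(1-m)\big(w-P(-\eta)\big)=(1+o(1))\,w(1-w)\rho\eta.$$
For small $\eta$, the profile is therefore a pure Nash equilibrium, with welfare at most $\eta$. The profile $(1,\dots,N)$ has welfare $mP(1)=\theta\rho\kappa\eta\ge\theta\rho\eta$. Letting $\theta\to1$ gives the lower bound $\rho$, and the lower bound 1 is immediate. ∎
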